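# Square-Root Stability of Unrolled Dictionary Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An unrolled dictionary learning network encodes a signal by $T$ iterations of ISTA and decodes it with the same dictionary. At $T=1$ and at $T=\infty$ this autoencoder is nonexpansive. We ask how irregular it can be in between, and find a square-root law. On the unit ball, every such network is $\frac12$-Hölder, with a constant that does not depend on the dictionary, the dimensions, the threshold or the depth. Conversely, these networks approximate every function with modulus of continuity $\omega$ when $\int_0^1\omega(s)^2s^{-2}ds$ is below an absolute constant, and fail to do so when it is above another. In particular, truncated ISTA approximates nowhere differentiable functions, which the lasso it was built to solve cannot. Averaging the layers removes this roughness: the averaged network is firmly nonexpansive at every depth. In the backward pass, the gradient of the lasso loss is bounded uniformly in depth, while that of the least-squares loss can grow linearly. No result assumes incoherence, support recovery or a bounded Jacobian.

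## 1 Introduction

Dictionary learning represents a signal $x\in\mathbb R^m$ by a few columns, or atoms, of a matrix $D\in\mathbb R^{m\times p}$. The code is usually obtained from the lasso,
$$\min_{z\in\mathbb R^p}\ \tfrac12\|x-Dz\|^2+\lambda\|z\|_1 .$$
Algorithm unrolling (Gregor & LeCun, 2010) replaces this minimization by $T$ iterations of ISTA (Daubechies et al., 2004). In the PUDLE framework of Tolooshams & Ba (2022), one dictionary is shared by all encoder layers and the decoder. The resulting autoencoder $f_T(x)=Dz_T(x)$ is trained by backpropagation.

The stability theory of PUDLE rests on a dictionary close enough to the generating one for the first layer to find the support, and on an assumed bound for the Jacobian. A network trained from a random initialization has neither guarantee. One might still expect it to inherit the regularity of the lasso, since both a single layer and the converged lasso give nonexpansive reconstructions. This suggests a question:

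*Does the unrolled autoencoder have a modulus of continuity that is uniform over all depths and dictionaries, and if so, which moduli can it realize?*

Our contributions are:

- **A square-root law.** For inputs in the unit ball at distance $\epsilon$, the reconstructions differ by at most $\epsilon+\sqrt\epsilon$ (Theorem 4.1). The exponent $\frac12$ also governs perturbations of the dictionary (Theorem 4.3).
- **A sharp criterion for roughness.** Up to absolute constants, the networks approximate all functions of modulus $\omega$ exactly when $\int_0^1\omega(s)^2s^{-2}ds$ is small (Theorem 5.1). This is our main result. It shows that the square-root law is optimal at every scale, and that intermediate depth is more expressive than infinite depth.
- **Nonexpansiveness by averaging.** Decoding the mean of the layer codes gives a firmly nonexpansive map, for any dictionary and threshold schedule (Theorem 4.2).
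- **Gradients without support recovery.** Of the two gradients that PUDLE backpropagates through the encoder, the lasso one is always bounded uniformly in depth. The least-squares one can be of order $T$ (Theorem 4.4).

## 2 Related Works

The lasso fit is known to be nonexpansive in the data (Tibshirani & Taylor, 2012). Kowalski et al. (2024) express it as a proximity operator and analyze plug-and-play methods that use either infinitely many ISTA iterations or one warm-started iteration. Other works obtain nonexpansive denoisers by designing the architecture for that purpose (Shukla & Nair, 2026). Our network is unmodified ISTA, started at zero and stopped at an arbitrary depth.

The closest work on input stability is that of Chouzenoux et al. (2024). They compute Lipschitz bounds for unfolded forward-backward networks from the spectra of the layers, and note that these bounds are not optimal. Lipschitz bounds with respect to the weights appear in Behboodi et al. (2022) and Kouni & Panagakis (2022). All these bounds depend on the depth. Theorem 5.1 shows that no Lipschitz bound in the input can be uniform over our networks. To our knowledge, neither the uniform Hölder bound nor its converse has been studied.

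For the backward pass, Ablin et al. (2020) showed that automatic differentiation of a minimum benefits from a product of two errors. Malézieux et al. (2022) and Tolooshams & Ba (2022) proved convergence rates for ISTA gradients after support identification, and the former described how Jacobian errors accumulate before it. We use the same product structure before identification.

Several of our tools are classical. Lemma A.1 is an ergodic estimate for the proximal point method. Lemma A.2 adapts the smoothing estimates of Brezis (1973) and Güler (1991). Lemma A.3 is a discrete trace inequality (Lions & Magenes, 1972). Our construction borrows the multiscale embedding idea of Assouad (1983), and Lemma A.6 is in the spirit of convex Whitney extension (Azagra & Mudarra, 2017).

## 3 Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_*$ for the nuclear norm, and $\mathbb B^d$ for the closed unit ball of $\mathbb R^d$. With $\mathcal P_b$ denoting soft-thresholding at level $b$, the network is
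$$z_0=0,\qquad z_t=\mathcal P_{\alpha\lambda_t}\big(z_{t-1}+\alpha D^\top r_{t-1}\big),\qquad f_t(x)=Dz_t,\qquad r_t=x-Dz_t .$$
Unless stated otherwise, $\lambda_t=\lambda>0$. We make one assumption throughout.

**Assumption 3.1 (Admissible network).** The atoms have norm at most one, and $\alpha>0$ satisfies $\alpha\|D\|^2\le1$.

A map $f$ is *firmly nonexpansive* if $\|f(x)-f(x')\|^2\le\langle f(x)-f(x'),x-x'\rangle$ for all $x,x'$. Let $\Pi_K$ denote projection onto a closed convex set $K$. The lasso residual is $\Pi_K(x)$ with $K=\{r:\|D^\top r\|_\infty\le\lambda\}$. Hence $f_\infty=\mathrm{Id}-\Pi_K$ is firmly nonexpansive.

Let $J_T$ be the Jacobian of $z_T$ with respect to $D$, with adjoint $J_T^+$. As in backpropagation, $\alpha$ is held fixed and the derivative of the thresholding in layer $t$ is the indicator of the support of $z_t$. The three PUDLE gradients for one sample are
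$$g_T^{\rm dec}=-r_Tz_T^\top,\qquad g_T^{\text{ae-ls}}=g_T^{\rm dec}-J_T^+D^\top r_T,\qquad g_T^{\text{ae-lasso}}=g_T^{\text{ae-ls}}+\lambda J_T^+\operatorname{sign}(z_T).$$

## 4 Stability of Unrolled Dictionary Learning

All proofs are in Appendix A.

### 4.1 Forward pass

**Perturbations of the input.** The network is firmly nonexpansive up to a defect that is linear in the perturbation.

**Theorem 4.1 (Square-root law).** Let $\|x\|,\|x'\|\le R$, and put $h=x-x'$ and $y=f_T(x)-f_T(x')$. Then
$$\|y\|^2\le\langle y,h\rangle+\kappa\|h\|,\qquad \kappa=\min\Big\{R,\ \frac{R^2}{\lambda\sqrt{2\alpha T}}\Big\}.$$
In particular,
$$\|f_T(x)-f_T(x')\|\le\|x-x'\|+\sqrt{R\,\|x-x'\|}.$$
For decaying thresholds $\lambda_t=\lambda\nu^t$ with $0<\nu<1$, the first inequality holds with $\kappa=R\sqrt{\max\{1,2\Lambda\}}$, where $\Lambda=(T-1)(1/\nu-1)$.

The decaying schedule is the one proposed by Tolooshams & Ba (2022) to reduce bias. For $\nu$ near one, $\Lambda\approx\log(\lambda_1/\lambda_T)$. The Hölder constant therefore grows at most like the fourth root of this logarithm.

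The proof combines two facts. Most layers are stable, and a reconstruction cannot change quickly from one late layer to the next. The first fact has a consequence of its own.

**Theorem 4.2 (Layer averaging).** For every $T$ and every sequence $\lambda_t\ge0$, the map $\bar f_T=\frac1T\sum_{t=1}^Tf_t$ is firmly nonexpansive.

Computing $\bar f_T$ costs one running sum of codes. With a constant threshold it has the same limit as $f_T$. It can be used in any plug-and-play scheme whose convergence proof requires a firmly nonexpansive denoiser.

**Perturbations of the dictionary.** We now display the dependence on $D$.

**Theorem 4.3 (Square-root law for the weights).** If $D$ and $D'$ are admissible with the same $\alpha$, then for all $T$,
$$\|f_T(x;D)-f_T(x;D')\|^2\le \frac{11\,\|x\|^3}{\lambda}\,\|D-D'\| .$$

This exponent is already optimal at $T=\infty$, as is familiar for projections onto varying sets (Daniel, 1974). Take $\lambda=\frac12$, $x=(2,0)$ and the atoms $\frac12(1,\pm\epsilon)$, so that the lasso residual is $(1,0)$. Dividing the atoms by $1\pm\epsilon^2/2$ changes $D$ by $O(\epsilon^2)$ and moves the residual to $(1,\epsilon/2)$.

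### 4.2 Backward pass

**Theorem 4.4 (Gradient growth).** For every admissible network and every input,
$$\|g_T^{\rm dec}\|_*\le\frac{\|x\|^3}{2\lambda},\qquad \|g_T^{\text{ae-lasso}}\|_*\le\frac{2\|x\|^3}{\lambda},\qquad \|g_T^{\text{ae-ls}}\|_*\le4\sqrt\alpha\,T\,\|x\|^2 .$$
The order of the last bound is attained. For $m=1$, $p=2$, $x=\alpha=1$ and $\lambda=\frac12$, there are admissible dictionaries $D_T$ at which the network is differentiable and $\|g_T^{\text{ae-ls}}\|_*\ge T/4-O(1)$.

Tolooshams & Ba (2022) recommend $g^{\text{ae-ls}}$ as the stable choice when the support is not identified. In terms of worst-case norm, the order is the reverse. The Jacobian can grow like $T$, but the lasso loss multiplies it by an optimality residual of order $1/T$.

This does not conflict with the reported experiments. Their denoising loss uses a target different from the encoder input, which the theorem does not cover. A bounded gradient can also have an inaccurate direction, as Malézieux et al. (2022) observed.

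## 5 Rough Functions from Stable Networks

We now determine how much of the freedom left by Theorem 4.1 is used. We give the network $d$ variable coordinates and one constant coordinate, and ask it to fill in $k$ others.

**Definition 5.1 (Attainable function).** A *readout* of a network with $m\ge d+1+k$ is the map $\mathbb B^d\to\mathbb R^k$ that sends $\xi$ to coordinates $d+2,\dots,d+1+k$ of $f_T(\xi,1,0,\dots,0)$. A function is *attainable* if it is a uniform limit of readouts of admissible networks with constant threshold. The parameters $m,p,T,\alpha,\lambda$ may vary along the sequence.

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. Let $H^\omega_{d,k}$ be the set of $g:\mathbb B^d\to\mathbb R^k$ with $g(0)=0$ and $\|g(\xi)-g(\xi')\|\le\omega(\|\xi-\xi'\|)$. Put
$$I(\omega)=\int_0^1\frac{\omega(s)^2}{s^2}\,ds .$$

**Theorem 5.1 (Attainable moduli).** There are absolute constants $c,C>0$ such that, for every modulus $\omega$ and all $d,k\ge1$:

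1. If $I(\omega)\le c$, every function in $H^\omega_{d,k}$ is attainable, even with unit-norm atoms.
2. If every function in $H^\omega_{d,k}$ is attainable, then $I(\omega)\le C$.

**The Hölder threshold.** Take $\omega(s)=Ls^\beta$. For $\frac12<\beta\le1$, the largest $L$ for which the whole class is attainable is of order $\sqrt{2\beta-1}$. For $\beta\le\frac12$, no $L>0$ works. Among moduli equal to a small multiple of $\sqrt s/\log^a(1/s)$ near zero, the threshold is $a>\frac12$.

**Optimality of Theorem 4.1.** For $0<\epsilon\le1$, the modulus $\omega(s)=\sqrt{c/2}\,\min\{s/\sqrt\epsilon,\sqrt\epsilon\}$ has $I(\omega)\le c$. Applying part 1 to $g(\xi)=\omega(|\xi|)$ gives a network and two inputs of norm at most $\sqrt2$, at distance $\epsilon$, whose reconstructions are $\Omega(\sqrt\epsilon)$ apart.

**Finite versus infinite depth.** Readouts of $f_1$, $f_\infty$ and $\bar f_T$ are 1-Lipschitz, and so are their limits. In contrast, a small multiple of the Weierstrass function $\sum_j2^{-\beta j}(\cos(2^j\pi\xi)-1)$ is attainable for $\frac12<\beta<1$. The roughness caused by truncation can thus occupy a whole interval of inputs. Sharing the weights and using the safe step size do not force the network to behave like a lasso.

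**Mechanism.** The construction uses atoms that evolve on two time scales. The fast ones solve a lasso. The slow ones act as a clock, whose speed depends on the input. Just before the last layer, the clock may trigger a change of active set. A delay of order $s$ decides whether the trigger fires, and firing moves the output by order $\sqrt s$. One such switch uses a constant amount of input energy. Producing amplitude $\omega(s)$ at every dyadic scale therefore costs $\sum_s\omega(s)^2/s\asymp I(\omega)$.

## 6 Conclusions

Between one layer and convergence, the unrolled autoencoder can lose half a derivative and no more. The condition $I(\omega)\lesssim1$ describes which moduli of continuity it can realize in full. Averaging the layers restores firm nonexpansiveness. The energy estimates behind these results also bound the backpropagated lasso gradient at every depth, without any knowledge of the support.

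## A Appendix: proofs

### A.1 Notation

Put $M=\alpha^{-1}I-D^\top D\succeq0$ and $\|v\|_M^2=\langle Mv,v\rangle$. Let
$$v_t=z_t-z_{t-1},\qquad a_t=\|v_t\|_M^2,\qquad b_t=\|Dv_t\|^2,\qquad N_t=\|z_t\|_1 .$$
Thus $a_t+b_t=\|v_t\|^2/\alpha$. The optimality condition for soft-thresholding, together with $r_{t-1}=r_t+Dv_t$, gives
$$Mv_t+\lambda_t\sigma_t=D^\top r_t,\qquad \sigma_t\in\partial\|z_t\|_1. \tag{1}$$
We repeatedly use $\langle M(e-e'),e\rangle\ge\frac12(\|e\|_M^2-\|e'\|_M^2)$. Sums over $t$ run from $1$ to $T$ unless indicated.

### A.2 Basic lemmas

**Lemma A.1 (Most layers are stable).** For any thresholds, let $h=x-x'$ and $u_t=f_t(x)-f_t(x')-h/2$. Then $\frac1T\sum_t\|u_t\|^2\le\|h\|^2/4$.

*Proof.* Let $e_t=z_t-z_t'$. Subtract the two instances of (1) and pair with $e_t$. By monotonicity of the subdifferential,
$$\tfrac12\big(\|e_t\|_M^2-\|e_{t-1}\|_M^2\big)\le\langle h-De_t,De_t\rangle=\tfrac14\|h\|^2-\|u_t\|^2 .$$
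Sum over $t$ and use $e_0=0$. ∎

**Lemma A.2 (Late layers move slowly).** With a constant threshold, for every $T$:

- (a) $\|r_T\|^2+2\lambda N_T+\sum_t(2a_t+b_t)\le\|x\|^2$.
- (b) $2Ta_T+\sum_t(4t-3)b_t\le\|x\|^2$.
- (c) $T^2a_T+2\sum_t(t-1)^2b_t\le\|z_T\|^2/\alpha$.

With $\lambda_t=\lambda\nu^t$:

- (d) $\sum_t(t-1)b_t\le\frac14\max\{1,2\Lambda\}\|x\|^2$.

*Proof.* Convexity gives $\langle\sigma_t,v_t\rangle\ge N_t-N_{t-1}$ and $\langle\sigma_t,v_{t+1}\rangle\le N_{t+1}-N_t$. Pairing (1) with $v_t$ yields
$$a_t+\tfrac12b_t+\lambda_t(N_t-N_{t-1})\le\tfrac12\|r_{t-1}\|^2-\tfrac12\|r_t\|^2. \tag{2}$$
Put $\ell_t=\lambda_t-\lambda_{t+1}$. Pairing the difference of two consecutive instances of (1) with $v_{t+1}$ yields
$$2b_{t+1}\le a_t-a_{t+1}+2\ell_t(N_{t+1}-N_t). \tag{3}$$

Suppose the threshold is constant. Summing (2) gives (a). By (3),
$$\sum_ta_t=Ta_T+\sum_{t<T}t(a_t-a_{t+1})\ge Ta_T+2\sum_t(t-1)b_t,$$
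so (a) implies (b).

For (c), let $F_t=\frac12\|r_t\|^2+\lambda N_t$. By (1), $-Mv_t$ is a subgradient of the lasso objective at $z_t$. Hence
$$F_t-F_T\le-\langle Mv_t,z_t-z_T\rangle=\tfrac12\big(\|z_{t-1}-z_T\|_M^2-\|z_t-z_T\|_M^2-a_t\big).$$
By (2), $\sum_t(F_t-F_T)=\sum_t(t-1)(F_{t-1}-F_t)\ge\sum_t(t-1)a_t$. Therefore $\sum_t(2t-1)a_t\le\|z_T\|_M^2\le\|z_T\|^2/\alpha$. The left side equals $T^2a_T+\sum_{t<T}t^2(a_t-a_{t+1})$, and (3) gives (c).

For (d), put $Q=\lambda_TN_T+\sum_{t<T}\ell_tN_t$. Summing (2) gives $\sum_ta_t+Q\le\|x\|^2/2$. We have $\ell_{t-1}=\ell_t/\nu$ and $\ell_{T-1}=(1/\nu-1)\lambda_T$, so
$$\sum_{t<T}t\ell_t(N_{t+1}-N_t)=(T-1)\ell_{T-1}N_T+\sum_{t<T}\big((t-1)\ell_{t-1}-t\ell_t\big)N_t\le\Lambda Q .$$
Multiplying (3) by $t$ and summing gives $2\sum_t(t-1)b_t\le\sum_ta_t+2\Lambda Q$, which proves (d). ∎

For a constant threshold, (b) and (c) imply
$$\Big(\frac1T\sum_t(t-1)^2b_t\Big)^{1/2}\le\min\Big\{\frac{\|x\|}2,\ \frac{\|z_T\|}{\sqrt{2\alpha T}}\Big\}. \tag{4}$$
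Part (a) gives $\|r_t\|\le\|x\|$ and $\|z_t\|\le\|x\|^2/(2\lambda)$ at every layer.

**Lemma A.3 (Trace inequality).** For vectors $u_1,\dots,u_T$, let
$$\mathsf A^2=\frac1T\sum_t\|u_t\|^2,\qquad \mathsf B^2=\frac1T\sum_{t\ge2}(t-1)^2\|u_t-u_{t-1}\|^2 .$$
Then $\|u_T\|^2\le\mathsf A^2+2\mathsf A\mathsf B$.

*Proof.* Summation by parts gives
$$T\|u_T\|^2=\sum_t\|u_t\|^2+\sum_{t\ge2}(t-1)\langle u_t-u_{t-1},u_t+u_{t-1}\rangle .$$
Apply the Cauchy–Schwarz inequality to the last sum. ∎

### A.3 Forward pass proof details

**Proof of Theorem 4.1.** Apply Lemma A.3 to the vectors of Lemma A.1, for which $\mathsf A\le\|h\|/2$. The triangle inequality and (4) give $\mathsf B\le\kappa$. For decaying thresholds, use Lemma A.2(d) instead of (4). Thus $\|y-h/2\|^2\le\|h\|^2/4+\kappa\|h\|$, which is the first inequality. It implies $\|y\|^2\le\|h\|\|y\|+\kappa\|h\|$, and hence $\|y\|\le\|h\|+\sqrt{\kappa\|h\|}$. ∎

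**Proof of Theorem 4.2.** Lemma A.1 and Jensen's inequality give $\|\bar f_T(x)-\bar f_T(x')-h/2\|^2\le\|h\|^2/4$. Expand the square. ∎

The next lemma serves both passes. Let $\delta=\|\Delta\|$ for a matrix $\Delta$. We consider two cases:

- $e_t=z_t(D)-z_t(D')$, where $D'=D-\Delta$ is admissible and the input is the same;
- $e_t=J_t\Delta$.

Let $\rho$ be the largest Euclidean norm of the codes involved up to layer $T$. Then $\rho\le\|x\|^2/(2\lambda)$.

**Lemma A.4 (Sensitivity to the dictionary).** Put $\mathcal E=\max_{t\le T}\big(\|e_t\|_M^2+\sum_{j\le t}\|De_j\|^2\big)$. In both cases,
$$\sqrt{\mathcal E}\le\delta\sqrt T\big(\rho+2\sqrt{\alpha T}\,\|x\|\big).$$
In the first case, also $\mathcal E\le T(\delta^2\rho^2+4\delta\rho\|x\|)$.

*Proof.* In the first case, firm nonexpansiveness of soft-thresholding gives
$$\alpha^{-1}\langle e_t-e_{t-1},e_t\rangle\le-\langle De_{t-1}+\Delta z'_{t-1},De_t\rangle+\langle r'_{t-1},\Delta e_t\rangle .$$
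In the second case, the derivative of the thresholding is an orthogonal projection, and the same inequality holds without primes. In either case,
$$\langle M(e_t-e_{t-1}),e_t\rangle+\|De_t\|^2\le\delta\rho\|De_t\|+\delta\|x\|\|e_t\| .$$
Consequently,
$$\|e_t\|_M^2-\|e_{t-1}\|_M^2+\|De_t\|^2\le\delta^2\rho^2+2\delta\|x\|\|e_t\| .$$
Summing gives $\mathcal E\le T\delta^2\rho^2+2T\delta\|x\|\max_t\|e_t\|$. The first claim follows from $\|e_t\|^2\le\alpha\mathcal E$. The second follows from $\|e_t\|\le2\rho$. ∎

**Proof of Theorem 4.3.** Apply Lemma A.3 to $u_t=Dz_t-D'z_t'=De_t+\Delta z_t'$. Since $\mathsf A\le\sqrt{\mathcal E/T}+\delta\rho$, Lemma A.4 gives
$$\mathsf A\le2\delta\big(\rho+\sqrt{\alpha T}\|x\|\big),\qquad \mathsf A^2\le4\delta^2\rho^2+8\delta\rho\|x\| .$$
By (4), $\mathsf B\le\min\{\|x\|,\sqrt2\rho/\sqrt{\alpha T}\}$. Using one of these two bounds for each term of $\mathsf A$ gives $2\mathsf A\mathsf B\le10\delta\rho\|x\|$.

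If $\delta\rho\le\|x\|$, we obtain $\|u_T\|^2\le22\delta\rho\|x\|$. Otherwise the same bound follows from $\|u_T\|\le2\|x\|$. Finally, use $\rho\le\|x\|^2/(2\lambda)$. ∎

### A.4 Backward pass proof details

**Proof of Theorem 4.4.** We have $\|g_T^{\rm dec}\|_*=\|r_T\|\|z_T\|\le\rho\|x\|$. Fix $\Delta$ with $\|\Delta\|\le1$ and put $e_t=J_t\Delta$.

The vector $e_T$ vanishes off the support of $z_T$, and on that support $\sigma_T=\operatorname{sign}(z_T)$. So (1) gives
$$|\langle g_T^{\text{ae-lasso}}-g_T^{\rm dec},\Delta\rangle|=|\langle e_T,Mv_T\rangle|\le\sqrt{\mathcal E}\sqrt{a_T}.$$
By Lemma A.2, $\sqrt{a_T}\le\min\{\|x\|/\sqrt{2T},\ \rho/(\sqrt\alpha T)\}$. Lemma A.4 then bounds the right side by $(2^{-1/2}+2)\rho\|x\|$. By duality of the spectral and nuclear norms, $\|g_T^{\text{ae-lasso}}\|_*\le4\rho\|x\|\le2\|x\|^3/\lambda$.

Next, $|\langle g_T^{\text{ae-ls}}-g_T^{\rm dec},\Delta\rangle|=|\langle r_T,De_T\rangle|\le\|x\|\sqrt{\mathcal E}$. Lemma A.2(a) gives $\rho\le\sum_t\|v_t\|\le\sqrt{\alpha T}\|x\|$. Together with Lemma A.4, this proves the third bound.

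For the example, let $D=(a,b)=(\cos\theta,\sin\theta)$ and $q=1-(a+b)/2>0$. As long as both coordinates stay positive, induction gives
$$z_t=q\,(a,b)^\top+\tfrac t2(a-b)\,(b,-a)^\top\qquad(t\ge1).$$
By the intermediate value theorem, some $\theta\in(0,\pi/4)$ satisfies $bq=\frac12(T-\frac12)(a-b)a$. This equation forces $\theta=\pi/4-O(1/T)$.

For this $\theta$, both coordinates are positive through layer $T-1$. At layer $T$, the second pre-activation is $\frac12-\frac14(a-b)a\in(0,\frac12)$, so it is set to zero. These strict inequalities persist nearby, where
$$f_T(1)=a^2q+\tfrac T2ab(a-b).$$
At the chosen $\theta$, we get $r_T=2^{-1/2}+O(1/T)$ and $\partial_\theta f_T=-T/(2\sqrt2)+O(1)$. Hence $\partial_\theta(\frac12r_T^2)=T/4+O(1)$, while $\|\partial_\theta D\|=1$. ∎

### A.5 Attainable functions

Put $\omega_j=\omega(2^{-j})$ and $W=\sum_{j\ge0}2^j\omega_j^2$. The function $\omega$ is nondecreasing and $\omega(s)/s$ is nonincreasing. Splitting the integral into dyadic intervals therefore gives $I(\omega)\le W\le2I(\omega)$. We may assume $\omega\not\equiv0$.

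#### Flows

A *flow* consists of a compact convex set $K=-K\subset\mathbb R^n$ and a matrix $B$ with $n$ rows. For an input $x$, solve the Lipschitz differential equation
$$\dot w=B^\top\Pi_K(x-Bw),\qquad w(0)=0 .$$
The *residual* of the flow is $\mathcal R(x)=\Pi_K(x-Bw(1))$. Multiplying $K$ and $x$ by the same positive number multiplies the residual by that number. A product of sets with a block-diagonal matrix runs several flows independently.

**Lemma A.5 (Networks simulate flows).** For every flow and all $R,\epsilon>0$, there is an admissible network on $\mathbb R^{n+1}$ with unit-norm atoms such that
$$\|f_T(x,0)-(x-\mathcal R(x),0)\|\le\epsilon\qquad\text{for all }\|x\|\le R .$$

*Proof.* Suppose two symmetric compact convex sets $K,K'$ are at Hausdorff distance $\delta$. Adding the variational inequalities for the two projections gives $\|\Pi_KX-\Pi_{K'}X\|^2\le2\delta\|X\|$. By Grönwall's inequality, we may therefore assume that $K$ is a polytope $\{r:\|E^\top r\|_\infty\le1\}$.

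Fix $\mu>0$ so that the columns of $\mu B$ have norm at most one. For a large integer $N$, set
$$\lambda=N^{-1},\qquad T=N^4,\qquad \alpha=(\mu^2T)^{-1},\qquad D=[\,\mu B,\ \lambda E,\dots,\lambda E\,],$$
with $N^3$ copies of $\lambda E$. For large $N$, all atoms have norm at most one and $\alpha p\le1$. The network is then admissible. Below, implied constants do not depend on $N$, $t$ or $x$.

All copies carry the same code. Let $q_t$ be $\lambda N^3$ times this code, and let $w_t$ be $\mu$ times the code of the first block. With $\gamma=\alpha\lambda^2N^3=\mu^{-2}N^{-3}$, the recursion becomes
$$w_t=\mathcal P_{\lambda/(\mu T)}\big(w_{t-1}+T^{-1}B^\top r_{t-1}\big),\qquad q_t=\mathcal P_\gamma\big(q_{t-1}+\gamma E^\top r_{t-1}\big),$$
where $r_t=x-Bw_t-Eq_t$.

Lemma A.2(a) gives $\|r_t\|\le R$ and $\|q_t\|_1\le R^2/2$, and so $\|w_t\|\le\|B\|R$. Lemma A.2(b) at depth $t$ gives $a_t+b_t\le R^2/t$. Hence
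$$\|q_t-q_{t-1}\|\le R\sqrt{\gamma/t},\qquad \|r_t-r_{t-1}\|\le R/\sqrt t .$$
It follows that the subgradient $\tilde\sigma_t=E^\top r_{t-1}-(q_t-q_{t-1})/\gamma\in\partial\|q_t\|_1$ satisfies $\|E^\top r_t-\tilde\sigma_t\|=O((\gamma t)^{-1/2})$.

Let $\hat q$ minimize $\frac12\|x-Bw_t-Eq\|^2+\|q\|_1$. Then $\hat q=O(1)$. Its residual is $\hat r=\Pi_K(x-Bw_t)$, and $E^\top\hat r\in\partial\|\hat q\|_1$. Monotonicity gives
$$\|r_t-\hat r\|^2=\langle E^\top(r_t-\hat r),\hat q-q_t\rangle\le\langle E^\top r_t-\tilde\sigma_t,\hat q-q_t\rangle=O\big((\gamma t)^{-1/2}\big).$$
Thus $w_t$ is the Euler scheme for the flow with step $1/T$, up to perturbations of total size
$$O\Big(\lambda+T^{-1}+T^{-1}\sum_t(\gamma t)^{-1/4}\Big)=O(N^{-1/4}).$$
The discrete Grönwall inequality yields $w_T=w(1)+O(N^{-1/4})$. Hence $r_T=\mathcal R(x)+O(N^{-1/4})$.

Finally, replace each atom $D_j$ by the two unit vectors $(D_j,\pm\sqrt{1-\|D_j\|^2})$ and halve $\alpha$. On the input $(x,0)$, both receive half the original code, so their last coordinates cancel and the reconstruction is unchanged. The product $\alpha p$ is also unchanged, so the network remains admissible. ∎

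**Lemma A.6 (Lifting a Lipschitz map).** Let $K=-K\subset\mathbb B^n$ be compact and convex, and let $\Gamma:K\to\mathbb B^k$ be 1-Lipschitz. For $r\in K$, put
$$\phi(r)=\sqrt{1+\tfrac14\|r\|^2-\tfrac1{16}\|\Gamma(r)\|^2},\qquad \mathcal Q(r)=\big(\tfrac12r,\ \tfrac14\Gamma(r),\ 2-\phi(r)\big).$$
Let $K'$ be the convex hull of $\mathcal Q(K)\cup-\mathcal Q(K)$. Then
$$\Pi_{K'}(X,0,2)=\mathcal Q(\Pi_KX)\qquad\text{for all }X\in\mathbb R^n .$$
If the flow $(K,B)$ has residual $\mathcal R$, then the flow $(K',(\sqrt2B;0;0))$ has residual $\mathcal Q(\mathcal R(x))$ at the input $(x,0,2)$.

*Proof.* We have $0.96\le\phi\le1.12$. Since $\phi^2$ is $\frac58$-Lipschitz, $\phi$ is $\frac13$-Lipschitz. Let $r=\Pi_KX$ and $r'\in K$, and use primes for values at $r'$. We must show
$$\big\langle(X,0,2)-\mathcal Q(r),\ \pm\mathcal Q(r')-\mathcal Q(r)\big\rangle\le0 .$$
The first vector equals $(X-r,0,0)+(r/2,-\Gamma/4,\phi)$. Its first summand contributes $\frac12\langle X-r,\pm r'-r\rangle\le0$.

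For the plus sign, expand the contribution of the second summand using $2\langle u,u'-u\rangle=\|u'\|^2-\|u\|^2-\|u'-u\|^2$. The differences of squared norms cancel by the definition of $\phi$. What remains is
$$\tfrac12\Big(-\tfrac14\|r'-r\|^2+\tfrac1{16}\|\Gamma'-\Gamma\|^2+(\phi'-\phi)^2\Big)\le0 .$$
For the minus sign, the second summand contributes at most $\frac14+\frac18-\phi(4-\phi-\phi')<0$.

For the last claim, if $w$ solves the original flow, then $w/\sqrt2$ solves the new one. ∎

#### Switches and embeddings

A *normalized family* is a map $\Psi(\xi)=\mathcal R(x_0+U\xi)$, where $\mathcal R$ is the residual of a flow whose set $K$ lies in the unit ball, $\|x_0\|\le1$ and $\|U\|\le1$.

Given finitely many normalized families and weights $\pi_i\ge0$ with $\sum_i\pi_i\le1$, scale the sets and inputs by $\sqrt{\pi_i}$ and take the product flow. This *mixture* is a normalized family, and it satisfies
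$$\|\Psi(\xi)-\Psi(\xi')\|^2=\sum_i\pi_i\|\Psi_i(\xi)-\Psi_i(\xi')\|^2. \tag{5}$$

**Lemma A.7 (Switch).** Let $0<s\le1$, and let $S_0,S_1\subset[-1,1]$ be at distance at least $s$. There is a normalized family with
$$\|\Psi(\xi)-\Psi(\xi')\|\ge\sqrt s/4000\qquad\text{for all }\xi\in S_0,\ \xi'\in S_1 .$$

*Proof.* We may assume both sets are nonempty. Put $\epsilon=s/4$ and $\eta=\sqrt s/8$. Apply Lemma A.6 to $[-1,1]$ and $\Gamma=-\min\{s,\operatorname{dist}(\cdot,S_0)\}$. This gives a set $K_1\subset\mathbb R^3$ of radius at most $2$.

For fixed $\xi$, let $P(v)$ be the second coordinate of $\Pi_{K_1}(\xi,-v,2)$. Then $P$ is 1-Lipschitz and $|P|\le\epsilon$. Moreover, $P(0)=0$ for $\xi\in S_0$ and $P(0)=-\epsilon$ for $\xi\in S_1$.

*The flow.* Put $\bar b=40(1-e^{-1})\approx25.28$ and
$$K=K_1\times[-700,700]\times[-1,1]\times[-\eta,\eta].$$
Take the input $x=(\xi,0,2,40,700,-\eta)$, and define $B$ by
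$$Bw=\big(0,\ w_1,\ 0,\ w_2,\ w_1+w_2+(1-\bar b)w_3,\ (w_1+w_2+w_3)/\eta\big).$$
Write $\theta=-(w_1+w_2+w_3)$ and $\psi=\min\{2,\max\{\theta,0\}/\eta^2\}$. The sixth coordinate of $\Pi_K(x-Bw)$ is $\eta(\psi-1)$. Provided the fourth coordinate is not clipped and the fifth is clipped at $1$, the flow is
$$\dot w_1=P(w_1)+\psi,\qquad \dot w_2=40-w_2+\psi,\qquad \dot w_3=-\bar b+\psi. \tag{6}$$
On $[0,1]$, the solution of (6) has $|w_1|\le3$, $0\le w_2\le42$ and $|w_3|\le26$. Both provisos therefore hold, and by uniqueness (6) describes the flow.

*Motion before the trigger.* As long as $\theta\le0$, we have $\psi=0$ and
$$\theta=\Theta(t)-w_1,\qquad \Theta(t)=\bar bt-40(1-e^{-t}).$$
The function $\Theta$ vanishes at $0$ and $1$, with $\Theta''\ge14$ on $[0,1]$ and $\Theta'(1)\le11$. Hence
$$-11(1-t)\le\Theta(t)\le-7t(1-t)\qquad(0\le t\le1).$$

*The case $\xi\in S_0$.* Here $w_1\equiv0$ and $\theta=\Theta\le0$ throughout. So $\psi(1)=0$.

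*The case $\xi\in S_1$.* First solve (6) with $\psi$ deleted. Since $-\epsilon\le P(v)\le-\epsilon+|v|$, comparison gives
$$\epsilon(1-e^{-t})\le-w_1\le\epsilon t .$$
Thus $\theta<0$ for $0<t<1-\epsilon/7$. At $t=1-\epsilon/20$, we have $\theta\ge-0.55\epsilon+0.62\epsilon>0$. The first positive zero $t_*$ of $\theta$ therefore lies in $[1-\epsilon/7,\,1-\epsilon/20]$. The solution of (6) agrees with this solution up to $t_*$.

After $t_*$, we have $t\ge27/28$ and $w_2\ge40(1-e^{-t})$. So (6) gives
$$\dot\theta\ge\bar b-40e^{-27/28}-\tfrac14-6\ge3 .$$
Hence $\theta(1)\ge3\epsilon/20\ge2\eta^2$, and $\psi(1)=2$.

The sixth residual coordinates in the two cases differ by $2\eta=\sqrt s/4$. Dividing $K$ and the input by $1000$ gives a normalized family. ∎

**Lemma A.8 (Embedding).** There is an absolute constant $c_1\in(0,1]$ with the following property. If $W<\infty$ and $\Xi\subset\mathbb B^d$ is finite, some normalized family satisfies
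$$\|\Psi(\xi)-\Psi(\xi')\|\ge c_1W^{-1/2}\,\omega(\|\xi-\xi'\|)\qquad\text{for all }\xi,\xi'\in\Xi .$$

*Proof.* First let $d=1$. Choose $J\ge1$ so that $2^{1-J}$ is smaller than every nonzero distance in $\Xi$. For $1\le j\le J$ and $i\in\mathbb Z/6\mathbb Z$, define subsets of $[-1,1]$ by
$$S_0=\{\xi:\lfloor2^j\xi\rfloor\equiv i\},\qquad S_1=\{\xi:\lfloor2^j\xi\rfloor\equiv i+2,\ i+3\text{ or }i+4\}.$$
These sets are at distance at least $2^{-j}$. Mix the corresponding switches with weights $2^j\omega_j^2/(6W)$.

Given $\xi<\xi'$ in $\Xi$, choose $j$ with $2<2^j(\xi'-\xi)\le4$. The floors of $2^j\xi$ and $2^j\xi'$ differ by $2$, $3$ or $4$, so one switch at scale $j$ separates the pair. By (5),
$$\|\Psi(\xi)-\Psi(\xi')\|\ge\frac{\omega_j}{4000\sqrt{6W}} .$$
Concavity gives $\omega(\xi'-\xi)\le4\omega_j$, which proves the case $d=1$.

For general $d$, let $\zeta$ be uniform on $\{\pm1\}^d$. Take the one-dimensional family $\Psi_0$ for the finite set of all values $\langle\zeta,\xi\rangle/4$, with $\xi\in\Xi$, that lie in $[-1,1]$. Mix the maps $\xi\mapsto\Psi_0(\langle\zeta,\xi\rangle/4)$ with weights $2^{-d}$. The result satisfies (5), and it is normalized because $\mathbb E\langle\zeta,\xi\rangle^2=\|\xi\|^2$.

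Fix $\xi,\xi'\in\Xi$. The fourth moment of a Rademacher sum is at most three times its squared variance. So the Paley–Zygmund inequality gives $|\langle\zeta,\xi-\xi'\rangle|\ge\|\xi-\xi'\|/2$ with probability at least $3/16$. By Chebyshev's inequality, each of $|\langle\zeta,\xi\rangle|$ and $|\langle\zeta,\xi'\rangle|$ exceeds $4$ with probability at most $1/16$.

With probability at least $1/16$, both scalar inputs therefore lie in $[-1,1]$ and differ by at least $\|\xi-\xi'\|/8$. Now use (5) and $\omega(s/8)\ge\omega(s)/8$. ∎

#### Proof of Theorem 5.1, part 1

Choose $c$ so that $\sqrt{2c}=c_1/36$. Then $\sqrt W\le c_1/36$. Let $g\in H^\omega_{d,k}$, let $\Xi$ be a finite $\delta$-net of $\mathbb B^d$, and take $\Psi(\xi)=\mathcal R(x_0+U\xi)$ from Lemma A.8.

The assignment $\Psi(\xi)\mapsto-36g(\xi)$, for $\xi\in\Xi$, is well defined and 1-Lipschitz. Its values lie in $\mathbb B^k$, because $\|g\|\le\omega(1)\le\sqrt W$. Kirszbraun's theorem (1934) states that a 1-Lipschitz map from a subset of one Euclidean space to another has a 1-Lipschitz extension to the whole space. Compose such an extension with the projection onto $\mathbb B^k$, and call the result $\Gamma$.

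Apply Lemma A.6. For $\xi\in\Xi$ and the input $(x_0+U\xi,0,2)$, the middle block of input minus residual is $9g(\xi)$. Divide the lifted set and the input by $3$. The input becomes $V(\xi,1,0)$, where
$$V(\xi,\tau,o)=\tfrac13(U\xi+\tau x_0,\ o,\ 2\tau),\qquad \|V\|\le1 .$$
The middle block of input minus residual is now $3g(\xi)$. Applying $V^\top$ to this vector gives $g(\xi)$ in the last $k$ coordinates.

Simulate this flow to accuracy $\delta$ by Lemma A.5. Append $d+1+k$ coordinates on which all atoms vanish, so that the network ignores them. The matrix
$$\tilde V=\big(V;\ 0;\ (I-V^\top V)^{1/2}\big)$$
is an isometry into the enlarged signal space. Complete its columns to an orthogonal matrix $O$, and replace $D$ by $O^\top D$. Since $f_T(x;O^\top D)=O^\top f_T(Ox;D)$, the readout of the new network is within $\delta$ of $g$ on $\Xi$.

By Theorem 4.1 with $R=\sqrt2$, this readout is within $2\delta+\sqrt{\sqrt2\,\delta}+\omega(\delta)$ of $g$ on all of $\mathbb B^d$. Let $\delta\to0$. ∎

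#### Proof of Theorem 5.1, part 2

It suffices to use one input axis and one output coordinate. For a function $u$ on $[0,1]$, put $\hat u(n)=\sqrt2\int_0^1u(\xi)\cos(\pi n\xi)\,d\xi$.

*A necessary condition.* Let $u_t(\xi)$ be the chosen readout coordinate at layer $t$. It is a Lipschitz function of $\xi$. The input has no component in that coordinate, so Lemma A.1 gives $\frac1T\sum_t|u_t'|^2\le\frac14$ almost everywhere. Since $\|x\|^2\le2$, inequality (4) gives $\frac1T\sum_{t\ge2}(t-1)^2|u_t-u_{t-1}|^2\le\frac12$.

Let $\mathsf A_n,\mathsf B_n$ be the quantities of Lemma A.3 for the sequence $\hat u_t(n)$. Parseval's identity gives
$$\sum_{n\ge1}\pi^2n^2\mathsf A_n^2\le\tfrac14,\qquad \sum_{n\ge1}\mathsf B_n^2\le\tfrac12 .$$
By Lemma A.3 and the Cauchy–Schwarz inequality,
$$\sum_{n\ge1}\pi n\,\hat u_T(n)^2\le\frac1{4\pi}+\frac1{\sqrt2}\le1. \tag{7}$$
By Fatou's lemma, every attainable function satisfies the same bound.

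*A test function.* We use a standard selection of dominant scales. Fix $J$ and put $y_j=2^{j/2}\omega_j$ for $0\le j\le J$. Call $j$ a *peak* if $y_l\le2^{|l-j|/4}y_j$ for all $0\le l\le J$.

For each $i$, a maximizer $j$ of $2^{-|i-j|/4}y_j$ is a peak, and it satisfies $y_i\le2^{-|i-j|/4}y_j$. Summing geometric series gives
$$\sum_{i\le J}y_i^2\le6\sum_{j\text{ peak}}y_j^2. \tag{8}$$
Define
$$g(\xi)=\frac1{36}\sum_{j\text{ peak}}\omega_j\big(\cos(2^j\pi\xi)-1\big).$$

We check that $g$ has modulus $\omega$. Let $s=|\xi-\xi'|>0$, and split the peaks into two groups. An empty group contributes nothing.

- If $j_0$ is the smallest peak with $2^{-j_0}\le s$, then $\omega_j\le2^{-(j-j_0)/4}\omega_{j_0}$ for $j\ge j_0$, and $\omega_{j_0}\le\omega(s)$.
- If $j_1$ is the largest peak with $2^{-j_1}>s$, then $2^j\omega_j\le2^{-(j_1-j)/4}2^{j_1}\omega_{j_1}$ for $j\le j_1$, and $2^{j_1}\omega_{j_1}\le\omega(s)/s$.

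Bound the cosine increments by $2$ in the first group and by $\pi2^js$ in the second. This gives
$$|g(\xi)-g(\xi')|\le\frac{2+\pi}{36\,(1-2^{-1/4})}\,\omega(s)\le\omega(s).$$
Since $g(0)=0$, the function $g$ is attainable by hypothesis.

For each peak $j$, we have $\hat g(2^j)=\omega_j/(36\sqrt2)$. So (7) gives $\sum_{j\text{ peak}}y_j^2\le2\cdot36^2/\pi$. By (8), $\sum_{i\le J}2^i\omega_i^2\le5000$. Letting $J\to\infty$ yields $I(\omega)\le W\le5000$. ∎

## B Appendix: limitations and future work

**Limitations.** Theorem 5.1 describes what the architecture can express. Its networks use auxiliary coordinates, very redundant dictionaries, small thresholds and large depths. We do not claim that training produces them, and we report no experiments. For fixed $\alpha$ and $\lambda$, Theorem 4.1 shows that the defect from firm nonexpansiveness vanishes as $T\to\infty$. The lower bound in Theorem 4.4 concerns a single sample, not the gradient averaged over a data distribution.

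**Future work.** Our criterion characterizes the classes $H^\omega_{d,k}$ that are attainable in full. We have not characterized the individual attainable functions, for which (7) is a necessary condition. We also leave open whether the auxiliary coordinates can be removed, and whether the square-root law extends to step sizes with $1<\alpha\|D\|^2<2$.
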